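# Sharp Descent Conditions for the Modified Self-Scaling Memoryless BFGS Method

Claude

*Autonomous unpublished manuscript*

**Abstract** The self-scaling memoryless Broyden–Fletcher–Goldfarb–Shanno (SSML-BFGS) method links quasi-Newton and conjugate gradient methods. Kou and Dai (J Optim Theory Appl, 165, 209–224, 2015) truncated its conjugate parameter, enforced sufficient descent through a weight $\xi_k$, and proved that $\liminf\|g_k\|=0$ for bounded iterates. We determine how far sufficient descent can be relaxed. Suppose that the objective is bounded below with a Lipschitz gradient, the steps satisfy the improved Wolfe conditions, the scaling parameter lies in its usual interval, and the iterates are bounded. We prove the same conclusion, with an explicit dimension-free rate, for every nonincreasing sequence of descent constants $c_k$ that passes a series test. The choice $c_k=k^{-2}$ passes. For the scaling used by Kou and Dai and $\xi_k=1-c_k$, the test is also necessary for a dimension-free iteration bound. With this scaling and no additional restarts, the weights $\xi_k=1-k^{-a}$ guarantee convergence in every dimension if and only if $a\le2$. A second criterion, based on the angle between the step and the gradient difference, is exact in each dimension $n\ge3$. In these dimensions, truncation alone does not make the SSML-BFGS method convergent, even for smooth functions and strong Wolfe steps.

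**Keywords** Unconstrained optimization · Memoryless quasi-Newton method · Sufficient descent · Global convergence · Iteration complexity

**Mathematics Subject Classification** 49M37 · 90C30 · 90C53

## 1 Introduction

The SSML-BFGS method of Perry [1] and Shanno [2] is a quasi-Newton method with the storage requirements of a conjugate gradient method. With exact line searches it reduces to the Polak–Ribière–Polyak method, and so it can fail on nonconvex functions [3–5]. Gilbert and Nocedal [6] restored convergence of the latter method by combining a truncation of the conjugate parameter with the sufficient descent condition

$$-g_k^Td_k\ge c\|g_k\|^2\quad\text{for all }k\text{ and a fixed }c>0. \tag{1}$$

The same two devices underlie CG_DESCENT [7] and CGOPT [8].

Kou and Dai [9] applied them to the SSML-BFGS method. They multiplied the third term of its direction by a weight $\xi_k$ chosen so that (1) holds. Their main result [9, Theorem 4.2] states that $\liminf\|g_k\|=0$ if the iterates are bounded. Later extensions to memoryless Broyden families [10, 11] also rest on (1), and the complexity bounds of [12] for conjugate gradient methods use an additional restart test. For two-term conjugate gradient methods with strong Wolfe steps, however, Dai et al. [13] showed that (1) can be replaced by mere descent. It is therefore natural to ask whether (1), and with it the weight $\xi_k$, is needed for the SSML-BFGS method.

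In this paper we show that (1) can be weakened greatly but cannot be dropped. The constant $c$ may decay like $k^{-2}$, so the weight may tend to its BFGS value $1$ at that speed. The resulting theorem contains [9, Theorem 4.2], gives a rate, and covers iterates that grow slowly enough. Alternatively, $c$ may decay more slowly than every power of the cosine of the angle between the step and the gradient difference. The first criterion is exact among dimension-free results, and the second is exact in every dimension $n\ge3$. Our counterexamples never activate the truncation, so the result of [13] does not extend to the SSML-BFGS method. To our knowledge, neither threshold was known.

Section 2 collects the assumptions and notation. Section 3 states the method and its one-step estimates. The convergence theorems are proved in Sect. 4 and their sharpness in Sect. 5. The last section draws conclusions.

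## 2 Preliminaries

We minimize a function $f$ with gradient $g$ over $\mathbb R^n$. Sections 2–4 use no compactness and hold in any real Hilbert space, with $x^Ty$ denoting the inner product.

**Assumption 2.1** We have $\inf f>-\infty$, and $g$ is Lipschitz continuous with constant $L>0$.

The iterates are $x_{k+1}=x_k+\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The stepsize $\alpha_k>0$ satisfies the improved Wolfe conditions of [8],

$$f_{k+1}\le f_k+\min\{\epsilon|f_k|,\ \delta g_k^Ts_k+\eta_k\},\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{2}$$

where $\epsilon\ge0$, $0<\delta<\sigma<1$, $\eta_k\ge0$ and $\sum\eta_k<\infty$. They are implied by the strong Wolfe conditions

$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{3}$$

For a descent direction $d_k$, put

$$u_k=\frac{d_k}{\|d_k\|},\quad q_k=-g_k^Tu_k,\quad p_k=y_k^Tu_k,\quad t_k=\frac{g_{k+1}^Tu_k}{p_k},\quad \kappa_k=\frac{\|y_k\|^2}{p_k^2}.$$

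Thus $\kappa_k^{-1/2}$ is the cosine of the angle between $s_k$ and $y_k$. Finally, let

$$\Delta=f_1-\inf f+\sum_k\eta_k,\qquad \Gamma=\sqrt{2L\Delta}.$$

**Lemma 2.1** *Under Assumption 2.1, any descent method satisfying (2) has*

$$\delta\sum_kq_k\|s_k\|\le\Delta,\quad q_k\le\|g_k\|\le\Gamma,\quad (1-\sigma)q_k\le p_k\le\|y_k\|,\quad |t_k|\le\frac1{1-\sigma}.$$

*Proof* Summing the first condition in (2) gives the first bound, and also $f_k-\inf f\le\Delta$. The second bound follows because $\inf f\le f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$. The second condition in (2) gives $p_k\ge(1-\sigma)q_k$. The last bound follows from $t_k=1-q_k/p_k$. □

## 3 The Modified SSML-BFGS Method

Given $\tau_k>0$ and $\xi_k\in[0,1]$, the direction of [9] is

$$d_{k+1}=-g_{k+1}+\beta_kd_k+\xi_kt_ky_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\Big(\tau_k+\frac{\|y_k\|^2}{s_k^Ty_k}\Big)\frac{g_{k+1}^Ts_k}{d_k^Ty_k}. \tag{4}$$

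For $\xi_k=1$ this is the SSML-BFGS direction, up to a positive factor. The usual range of the scaling parameter [9, 14] is

$$\frac{s_k^Ty_k}{\|s_k\|^2}\le\tau_k\le\frac{\|y_k\|^2}{s_k^Ty_k}. \tag{5}$$

We study the method of [9] with the choice of $\xi_k$ left free.

**Algorithm 3.1**

*Step 0.* Choose $x_1$ and $\zeta\in[0,1)$. Stop if $g_1=0$. Set $d_1=-g_1$ and $k=1$.

*Step 1.* Find $x_{k+1}=x_k+\alpha_kd_k$ satisfying (2). Stop if $g_{k+1}=0$.

*Step 2.* Choose $\tau_k>0$ and $\xi_k\in[0,1]$. If $\beta_k\ge\zeta g_{k+1}^Td_k/\|d_k\|^2$, define $d_{k+1}$ by (4). Otherwise set $d_{k+1}=-g_{k+1}+\zeta(g_{k+1}^Tu_k)u_k$.

*Step 3.* Increase $k$ by one and return to Step 1.

We call iteration $k$ *regular* if it uses (4), and a *restart* otherwise. In Sects. 3 and 4, further restarts $d_{k+1}=-g_{k+1}$ may be inserted anywhere. This covers the dynamic restarts in the implementation of [9].

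The analysis uses the vector $v_k=g_{k+1}-t_ky_k$, which is orthogonal to $u_k$. It is the gradient that linear interpolation predicts at the exact line minimizer, a device that goes back to Dixon [15]. Put

$$e_k=1-\xi_k,\qquad m_k=\frac{\tau_k\|s_k\|^2}{s_k^Ty_k},\qquad \Theta_k=\|v_k\|^2+e_kt_k^2\|y_k\|^2+m_kt_k^2p_k^2.$$

Condition (5) reads $1\le m_k\le\kappa_k$.

**Lemma 3.1** *At a regular iteration,*

$$d_{k+1}=-w_k+b_ku_k,\qquad w_k=v_k+e_kt_ky_k,\qquad b_k=\beta_k\|d_k\|=\frac{v_k^Ty_k}{p_k}-m_kt_kp_k, \tag{6}$$

$$\tfrac12\Theta_k\le-g_{k+1}^Td_{k+1}\le\tfrac32\Theta_k. \tag{7}$$

*If (5) holds as well, then*

$$-g_{k+1}^Td_{k+1}\ge\frac{\hat c_k}8\|g_{k+1}\|^2,\qquad \hat c_k=1-\xi_k+\tau_k\frac{s_k^Ty_k}{\|y_k\|^2}. \tag{8}$$

*At a restart, $-g_{k+1}^Td_{k+1}\ge(1-\zeta)\|g_{k+1}\|^2$. In particular, every $d_k$ is a descent direction.*

*Proof* By induction we may assume that $q_k>0$, so that $p_k>0$. We omit the index $k$ and mark the index $k+1$ by $+$.

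Substituting $g^+=v+ty$ into (4) gives (6). Since $u^Tg^+=tp$,

$$-(g^+)^Td^+=(v+ty)^T(v+ety)-btp=\Theta+et\,v^Ty.$$

Also $|et\,v^Ty|\le\frac12(\|v\|^2+et^2\|y\|^2)\le\frac12\Theta$, which proves (7). If $\Theta=0$, then $v=0$ and $t=0$, so $g^+=0$.

Under (5) we have $\hat c=e+m/\kappa\le2$. Hence

$$\Theta=\|v\|^2+\hat c\,t^2\|y\|^2\ge\frac{\hat c}2\big(\|v\|^2+t^2\|y\|^2\big)\ge\frac{\hat c}4\|g^+\|^2,$$

and (8) follows. The bound at a restart is the Cauchy–Schwarz inequality. □

**Lemma 3.2** *Assume (5). Let $G_k=(-g_{k+1}^Td_{k+1})^{1/2}$ and $K=8/((1-\sigma)\sqrt{1-\zeta})$. At every iteration,*

$$G_kq_k\le Kq_{k+1}\|y_k\|, \tag{9}$$

$$G_k\|u_{k+1}-u_k\|\le Kq_{k+1}, \tag{10}$$

$$\|g_{k+1}\|\le K(G_k+\|y_k\|). \tag{11}$$

*Proof* Note that $q^+=G^2/\|d^+\|$. At a restart, $\|d^+\|\le\|g^+\|\le G/\sqrt{1-\zeta}$, so $G\le q^+/\sqrt{1-\zeta}$. All three bounds then follow from $q\le\|y\|/(1-\sigma)$ and $\|u^+-u\|\le2$.

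At a regular iteration, (7) and $m\le\kappa$ give

$$\|w\|\le\sqrt{2\Theta}\le2G,\qquad |b|\le\big(\|v\|+\sqrt m\,|t|p\big)\frac{\|y\|}p\le2G\frac{\|y\|}p.$$

Thus $\|d^+\|\le4G\|y\|/p$, and (9) follows from $p\ge(1-\sigma)q$.

Next write $d^+=b'u-w'$, where $b'=b-\zeta tp$ and $w'=w-\zeta tp\,u$. The test in Step 2 says that $b'\ge0$. Since $m\ge1$, we have $|t|p\le\sqrt2G$, and so $\|w'\|\le4G$. From $\big|\|d^+\|-b'\big|\le\|w'\|$ we obtain

$$\|u^+-u\|\le\frac{2\|w'\|}{\|d^+\|}\le\frac{8q^+}G.$$

This proves (10). Finally, $\|g^+\|\le\|v\|+|t|\|y\|\le\sqrt2G+\|y\|/(1-\sigma)$, which gives (11). □

## 4 Global Convergence Analysis

Throughout this section, Assumption 2.1 and (5) hold and the iterates come from Algorithm 3.1. Statements about limits refer to runs that do not stop.

As in Gilbert and Nocedal [6], we separate short steps from long ones and use the slow rotation of $u_k$. In place of sufficient descent, we use a bound on $\sum q_k$ and a weighted estimate for the length of the path.

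For the next two lemmas, suppose that

$$\|g_k\|\ge\varepsilon>0\quad\text{and}\quad\|x_k-x_1\|\le R\qquad(1\le k\le N+1). \tag{12}$$

Put $h=\varepsilon/(4K^2L)$ and $r_k=\|s_k\|/h$. Step $k$ is *short* if $r_k\le1$, and *long* otherwise.

**Lemma 4.1** *Under (12), for $k\le N$ and $\omega>0$,*

$$q_k\le\frac{r_k}2\,q_{k+1}\ \text{ if step $k$ is short},\qquad q_k\le\frac{r_k}{2\omega}\,q_{k+1}\ \text{ if }G_k\ge\omega\varepsilon. \tag{13}$$

*Moreover,*

$$\sum_{k=1}^{N+1}q_k\le\Big(\frac{8K^2}\delta+4\Big)\frac{L\Delta}\varepsilon. \tag{14}$$

*Proof* We have $\|y_k\|\le\varepsilon r_k/(4K^2)$. For a short step, (11) therefore gives $G_k\ge\varepsilon/(2K)$. Both parts of (13) now follow from (9).

Let $Q$ denote the sum in (14). Use $q_k\le q_k\|s_k\|/h$ for long steps and $q_k\le q_{k+1}/2$ for short ones. By Lemma 2.1,

$$Q\le\frac\Delta{\delta h}+\frac Q2+\Gamma.$$

Since $\Gamma\le\Gamma^2/\varepsilon=2L\Delta/\varepsilon$, this proves (14). □

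**Lemma 4.2** *Assume (12) and let $1\le i\le j\le N$. If $\omega_i\ge\dots\ge\omega_j>0$ and $G_k\ge\omega_k\varepsilon$ for $i\le k\le j$, then*

$$\sum_{k=i}^j\omega_k\|s_k\|\le R\Big(2\omega_i+\frac K\varepsilon\sum_{k=i+1}^jq_k\Big).$$

*Proof* Put $\tilde x_k=x_k-x_1$, so that $\|s_k\|=u_k^T(\tilde x_{k+1}-\tilde x_k)$. Summation by parts shows that the left side equals

$$\omega_ju_j^T\tilde x_{j+1}-\omega_iu_i^T\tilde x_i+\sum_{k=i}^{j-1}(\omega_ku_k-\omega_{k+1}u_{k+1})^T\tilde x_{k+1}.$$

This is at most $R\big(2\omega_i+\sum_{k=i}^{j-1}\omega_{k+1}\|u_{k+1}-u_k\|\big)$. Now apply (10). □

For $0<c\le1$, define

$$H(c)=1+\log\frac1c,\qquad \Psi(c)=\sqrt c\ \frac{1+\log H(c)}{H(c)}.$$

The function $\Psi$ is increasing and $\Psi(1)=1$. We can now state the main result.

**Theorem 4.1** *Let Assumption 2.1 and (5) hold. Suppose that*

$$-g_{k+1}^Td_{k+1}\ge\bar c\,c_k\|g_{k+1}\|^2\quad\text{for all }k, \tag{15}$$

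*where $\bar c\in(0,1]$ and $1\ge c_1\ge c_2\ge\dots>0$. Put*

$$S_N=\sum_{k=1}^N\Psi(c_k),\qquad R_N=\max_{k\le N+1}\|x_k-x_1\|.$$

*Then*

$$\min_{k\le N+1}\|g_k\|\le C\max\Big\{\Big(\frac{L\Delta}{S_N}\Big)^{1/2},\ \Big(\frac{L^2\Delta R_N}{S_N}\Big)^{1/3}\Big\}, \tag{16}$$

*where $C$ depends only on $\delta,\sigma,\zeta,\bar c$. Hence $\liminf\|g_k\|=0$ whenever $S_N/(1+R_N)$ is unbounded. In particular, this holds if the iterates are bounded and*

$$\sum_{k\ge1}\Psi(c_k)=\infty. \tag{17}$$

*Proof* Let $\varepsilon$ be the left side of (16), which we may assume positive. Below, $C$ denotes constants with the stated dependence. Put $\omega_k=\sqrt{\bar c\,c_k}$ and $H_k=H(c_k)$.

By (15), $G_k\ge\omega_k\varepsilon$. Lemmas 4.1 and 4.2, together with $\varepsilon^2\le2L\Delta$, give

$$\sum_{k=1}^N\sqrt{c_k}\,r_k\le C\,\frac{L^2\Delta R_N}{\varepsilon^3}. \tag{18}$$

Let $\ell_k=\log(\Gamma/q_k)\ge0$. Apply the first part of (13) to short steps and the second part to long steps. In both cases,

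$$\ell_{k+1}-\ell_k\le\log r_k+r_k\log(1/\omega_k).$$

We have $\log(1/\omega_k)\le CH_k$ and $\log r_k\le H_kr_k-1-\log H_k$. Therefore

$$1+\log H_k\le CH_kr_k+\ell_k-\ell_{k+1}.$$

Multiply this by $\pi_k=\sqrt{c_k}/H_k$ and sum over $k\le N$. The $\pi_k$ are nonincreasing and at most $1$, and $\ell_k\ge0$. Since $q_1=\|g_1\|\ge\varepsilon$,

$$\sum_{k=1}^N\pi_k(\ell_k-\ell_{k+1})\le\ell_1\le\log\frac\Gamma\varepsilon\le\frac{L\Delta}{\varepsilon^2}.$$

With (18), we conclude that

$$S_N\le\frac{L\Delta}{\varepsilon^2}+C\,\frac{L^2\Delta R_N}{\varepsilon^3},$$

which gives (16). □

Both strategies for $\xi_k$ in [9] satisfy (1). They are the case $c_k\equiv1$, $S_N=N$, for which it suffices that $\liminf R_N/N=0$. Linear growth cannot be allowed. Indeed, the example of Diao [5] has $\|g_k\|\equiv1$ and exact steps of unit length, and consecutive steps form acute angles. It is therefore a run of Algorithm 3.1 with $c_k\equiv1$ and $R_N\le N$.

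By Lemma 3.1, condition (15) holds with $\bar c=(1-\zeta)/8$ whenever $1-\xi_k\ge c_k$. Take $\xi_k=1-k^{-a}$ and suppose that the iterates are bounded. For $0<a<2$, (16) gives

$$\min_{k\le N}\|g_k\|=O\big(N^{-(2-a)/6}(\log N)^{1/3}\big).$$

For $a=2$, the sum $S_N$ has order $(\log\log N)^2$, so (17) still holds.

The second criterion does not refer to the iteration count.

**Theorem 4.2** *Let Assumption 2.1 and (5) hold, and let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing with*

$$\liminf_{\kappa\to\infty}\frac{\log\varphi(\kappa)}{\log\kappa}=0. \tag{19}$$

*If the iterates are bounded and*

$$-g_{k+1}^Td_{k+1}\ge\|g_{k+1}\|^2/\varphi(\kappa_k)\quad\text{for all }k, \tag{20}$$

*then $\liminf\|g_k\|=0$.*

*Proof* Otherwise (12) holds for all $N$, with fixed $\varepsilon$ and $R$. Then $q_k\to0$ by (14). Lemma 2.1 gives $\kappa_k\le(B/q_k)^2$, where $B=2\Gamma/(1-\sigma)$.

Fix $\kappa>(B/q_1)^2$ and put $\omega=\varphi(\kappa)^{-1/2}$. Let $j\ge2$ be the first index with $q_j<B/\sqrt\kappa$. For $k<j$ we have $\kappa_k\le\kappa$, and hence $G_k\ge\omega\varepsilon$.

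Since $q_1\ge\omega\varepsilon$, there is a largest $i\le j$ with $\sum_{k=i}^jq_k\ge\omega\varepsilon$. Then $\sum_{k=i+1}^jq_k<\omega\varepsilon$, and Lemma 4.2 with constant weights gives

$$\sum_{k=i}^{j-1}\|s_k\|\le(2+K)R.$$

At most $I=(2+K)R/h$ of these steps are long, and all of them have $r_k\le M:=\max\{1,2R/h\}$. By (13),

$$q_k\le2^{k-j}(M/\omega)^Iq_j\qquad(i\le k\le j).$$

Summing over $k$ gives $\omega\varepsilon\le2(M/\omega)^IB/\sqrt\kappa$, that is,

$$\kappa\le(2BM^I/\varepsilon)^2\,\varphi(\kappa)^{I+1}.$$

This holds for all large $\kappa$, and $B,M,I$ do not depend on $\kappa$. This contradicts (19). □

For example, Lemma 3.1 shows that Theorem 4.2 applies to the unweighted direction $\xi_k\equiv1$ with

$$\tau_k=\frac{\|y_k\|^2}{(1+\log\kappa_k)\,s_k^Ty_k}.$$

## 5 Counterexamples

In this section Algorithm 3.1 is run without additional restarts, as in [9, Theorem 4.2]. The constants $\delta,\sigma,\zeta$ are arbitrary, and the sequence $\xi_k$ is prescribed in advance.

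**Assumption 5.1** We have $\tau_k=T(s_k,y_k)$, where $T$ is positive and continuous on $\{s^Ty>0\}$. For some $\mu\in(0,1]$,

$$T(s,y)\,s^Ty=O\big((s^Ty)^{2\mu}\big),$$

uniformly for $\|s\|$ and $\|y\|$ in any compact subset of $(0,\infty)$.

The unscaled choice $\tau_k=1$ satisfies this with $\mu=1/2$. For each $\mu\in(0,1]$, the assumption also holds for the rule

$$\tau_k=\kappa_k^{-\mu}\,\|y_k\|^2/s_k^Ty_k, \tag{21}$$

which obeys (5). For $\mu=1$, (21) is the choice $\tau_k=s_k^Ty_k/\|s_k\|^2$ used in the experiments of [9].

A *failing run* is an infinite run with bounded iterates and $\inf_k\|g_k\|>0$, in which every step satisfies (3) and every iteration is regular with $\beta_k>0$.

As in [3, 4, 16], we prescribe data near a polygon and interpolate afterwards. Interpolation by cutoff functions is also used in [17], and Whitney extension in [16]. Exact steps satisfy (1), so by Theorem 4.1 our construction must rely on inexact ones.

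Fix $\rho=\sigma/2$ and $J=\lceil\mu^{-2}\rceil$. A *state* is a unit direction $u$ together with a gradient $g$ such that $q=-g^Tu>0$. If $g$ is not parallel to $u$, we write

$$g=A\nu-qu,\qquad A>0,\quad \|\nu\|=1,\quad \nu\perp u.$$

To make a step, we choose its length, a vector $v\perp u$ and a number $\theta\in\{0,\rho\}$, and we prescribe

$$g^+=\theta g+(1-\theta)v. \tag{22}$$

Then $u^Tg^+=-\theta q$, so the second condition in (3) holds. Moreover $p=(1-\theta)q$ and $t=-\theta/(1-\theta)$, and $v$ is the vector $v_k$ of Sect. 3. The quantities of Lemma 3.1 become

$$w=v-e\theta(v-g),\quad b=\frac{v^T(v-g)}q+\theta mq,\quad \Theta=\|v\|^2+e\theta^2\|v-g\|^2+\theta^2mq^2. \tag{23}$$

If $b>0$, then $\beta>0$, and the iteration is regular because $u^Tg^+\le0$. Since $mp^2=\tau s^Ty$, Assumption 5.1 gives

$$mq^2=O(q^{2\mu}) \tag{24}$$

whenever $\|s\|$ and $\|y\|$ stay in a fixed compact subset of $(0,\infty)$.

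The next lemma moves along one edge of the polygon and turns the corner. In Lemmas 5.1 and 5.2, the implied constants and the meaning of "sufficiently small" depend only on $\sigma$, $T$ and $\mu$.

**Lemma 5.1** *Let $\lambda>0$ be sufficiently small, let $l\in[0.9,1.1]$, and let $W\ge1$ be an integer with $(2W)^W\le\lambda^{-1/2}$. Let $E,E',z$ be unit vectors such that $z\perp E,E'$ and the angle $\psi$ between $E$ and $E'$ lies in $[45^\circ,75^\circ]$. Suppose that the current state has*

$$u=E,\qquad \nu=z,\qquad q\le24\lambda,\qquad \big|\|g\|-\rho\big|\le24\lambda,$$

*and that $1-\xi_k\le\lambda^2$ in the next $J+W+1$ iterations.*

*Then there are $J$ steps of length $l$, followed by $W$ steps of length $l/W$ and one step of length $l$, all of the form (22) with $b>0$, that have the following properties.*

(i) *Every step starts with $u=E+O(\lambda)$ and $q=O(\lambda)$. Every state has $\nu=z+O(\lambda)$ and $g=\|g\|z+O(\lambda)$.*

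(ii) *After step $i\le J$ we have $\|g\|=\rho^{i+1}+O(\lambda^\mu)$. During the next $W$ steps, $\|g\|$ rises to $1$ in equal increments.*

(iii) *The final state has $u=E'+O(\lambda)$, $q\le12\lambda$ and $\big|\|g\|-\rho\big|\le2\lambda$.*

*Proof* There are three stages.

*Stage 1: reducing $q$.* In each of the first $J$ steps take $\theta=\rho$ and $v=-\lambda^\mu\nu$. Suppose that step $i$ starts with $q=O(\lambda)$ and $A=\rho^i+O(\lambda^\mu)$, as is true for $i=1$. By (23) and (24),

$$b\ge A\lambda^\mu/q,\qquad \|w\|=O(\lambda^\mu),\qquad \Theta=O(\lambda^{2\mu}).$$

Hence $\|w\|/b=O(q)$, which gives $\|d^+\|\ge b/2$ and $u^+=u+O(q)$. By (7), $q^+=O(\lambda^\mu q)$. Also

$$A^+\nu^+=g^++q^+u^+=\big(\rho A-(1-\rho)\lambda^\mu\big)\nu+O(q).$$

Thus $\nu^+=\nu+O(q)$ and $A^+=\rho^{i+1}+O(\lambda^\mu)$. At the end of this stage, $q$ has a value $\bar q=O(\lambda^{1+J\mu})$.

*Stage 2: restoring the gradient norm.* The current norm $a_0=\|g\|$ lies in $[\rho^{J+1}/2,1/2]$. For $i=1,\dots,W$, take $\theta=0$ and $v=a_i\nu$, where $a_i=a_0+i(1-a_0)/W$. Since $A\le a_{i-1}$,

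$$b=\frac{a_i(a_i-A)}q\ge\frac{a_i}{2Wq}.$$

Here $g^+=v$ and $d^+=-v+bu$. It follows that

$$q^+\le a_i^2/b\le2Wq,\qquad \|u^+-u\|\le2a_i/b\le4Wq,\qquad \nu^+=\nu+O(q^+).$$

Summing a geometric series, we see that all values of $q$ in this stage, and the total changes in $u$ and $\nu$, are

$$O\big((2W)^W\bar q\big)=O(\lambda^{1/2+J\mu}). \tag{25}$$

This is $O(\lambda)$ because $J\mu\ge1$.

*Stage 3: turning.* So far $u$, $g$ and $\nu$ have stayed in the plane spanned by $E$ and $z$. Write $E'=E\cos\psi+F\sin\psi$, where $F$ is a unit vector orthogonal to this plane. Take $\theta=\rho$ and

$$v=-\lambda\sin\psi\,F+\varsigma\nu,\qquad|\varsigma|\le\lambda.$$

We have $\|g\|=1$. By (24), (25) and $J\mu^2\ge1$, we get $mq^2=O(\lambda^{2+\mu})$ uniformly in $\varsigma$. In particular $mq^2\le\lambda^2$. By (23),

$$q\,(b-\lambda\cos\psi)=-A\varsigma+O(\lambda^2).$$

The left side is continuous in $\varsigma$ and has opposite signs at $\varsigma=\pm\lambda$. Choose a zero. Then $\varsigma=O(\lambda^2)$ and $b=\lambda\cos\psi>0$, so

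$$d^+=\lambda\sin\psi\,F+\lambda\cos\psi\,u+O(\lambda^2)=\lambda E'+O(\lambda^2).$$

Furthermore, $\|v\|^2\le2\lambda^2$ and $\Theta\le4\lambda^2$. Since $\|d^+\|\ge\lambda/2$, (7) gives $q^+\le12\lambda$. The remaining claims follow from $\|g^+-\rho g\|\le2\lambda$. □

We now join the edges. Fix a unit vector $z$. Let $V_0,V_1,\dots$ run periodically through the vertices of a regular hexagon of side $J+2$ in $z^\perp$. Choose points $P_j\in z^\perp$ with $\|P_j-V_j\|\le1/10$.

Choose also an integer $k_0\ge2$, integers $W_j\ge1$ and numbers $\lambda_j>0$. Put

$$k_{j+1}=k_j+J+W_j+1,\qquad \Lambda_j=\sum_{i\ge j}\lambda_i.$$

We require that

$$\tfrac12\lambda_j\le\lambda_{j+1}\le\lambda_j,\qquad(2W_j)^{W_j}\le\lambda_j^{-1/2},\qquad1-\xi_k\le\lambda_j^2\quad(k_j\le k<k_{j+1}). \tag{26}$$

Divide the edge $[P_j,P_{j+1}]$ into $J+2$ equal parts, and divide part $J+1$ into $W_j$ equal parts. The resulting points, in order, are the *targets* $Z_k$, $k_j\le k\le k_{j+1}$.

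**Lemma 5.2** *Suppose that (26) holds and $\Lambda_0$ is sufficiently small. Then there are bounded data $(x_k,f_k,g_k)_{k\ge1}$ satisfying all the relations of a failing run, in which iterations $k_j,\dots,k_{j+1}-1$ are those of Lemma 5.1 with $\lambda=\lambda_j$ and $W=W_j$.*

*After the hexagon, the targets and the direction $z$ have been moved by one isometry,*

$$x_k=Z_k+O(\Lambda_j),\quad g_k=\|g_k\|z+O(\Lambda_j),\quad f_k=O(\Lambda_j)\qquad(k_j\le k\le k_{j+1}). \tag{27}$$

*Each $x_k$ with $k<k_0$ is at distance at least $1$ from all other iterates.*

*Proof* Start from $d_1=-g_1$. For $k<k_0$, use (22) with $\theta=0$ and $\|v\|\ge2\|g_k\|$. Then $b\ge\|v\|^2/(2q)>0$ and $q^+\le2q$. If $\|g_1\|$ is small enough, we can thus reach $\|g_{k_0}\|=\rho$ with $q_{k_0}\le\lambda_0$. These directions do not depend on the step lengths, which we choose later. Fix $x_{k_0}$ arbitrarily.

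Let $E_j$ be the unit vector along $P_{j+1}-P_j$. The angle between $E_j$ and $E_{j+1}$ lies in $[52^\circ,68^\circ]$. Also $l_j=\|P_{j+1}-P_j\|/(J+2)$ lies in $[0.9,1.1]$.

Suppose that an orthogonal map $Q_j$ sends $(E_j,z)$ to the pair $(u,\nu)$ at iteration $k_j$. Apply Lemma 5.1 to $Q_jE_j$, $Q_jE_{j+1}$, $Q_jz$ and $l_j$. By part (iii) and (26), the final state meets the size requirements for the next edge. Its orthonormal pair $(u,\nu)$ is within $O(\lambda_j)$ of $(Q_jE_{j+1},Q_jz)$. Composing $Q_j$ with two plane rotations therefore gives an admissible $Q_{j+1}$ with $\|Q_{j+1}-Q_j\|=O(\lambda_j)$.

Let $U_j(x)=x_{k_j}+Q_j(x-P_j)$. Part (i) gives $x_k=U_j(Z_k)+O(\lambda_j)$ for $k_j\le k\le k_{j+1}$. It follows that $U_{j+1}-U_j=O(\lambda_j)$ on a fixed ball containing all targets. Hence the $U_j$ converge to an isometry, with error $O(\Lambda_j)$. This proves the first two relations in (27).

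Now choose the initial step lengths backwards from $x_{k_0}$, large enough to give the stated separation. Define

$$f_k=\sum_{i\ge k}q_i\|s_i\|.$$

By part (i), the series converges and the last relation in (27) holds. Since $f_{k+1}-f_k=g_k^Ts_k$, the first condition in (3) holds. Parts (ii) and (iii) give $\inf_k\|g_k\|>0$. □

It remains to realize the data by a function.

**Theorem 5.1** *Under Assumption 5.1, Algorithm 3.1 has a failing run on some $f:\mathbb R^n\to\mathbb R$ that satisfies Assumption 2.1 and has bounded level sets, in each of the following cases.*

(i) *$\xi_k\equiv1$ and $n\ge3$. Here $f$ can be taken in $C^\infty$.*

(ii) *$1-\xi_k=O(k^{-a})$ with $a>2$, and $n>1+4r/\min\{a-2,a\mu\}$ for an integer $r\ge2$. Here $f$ can be taken in $C^r$.*

*Proof* Let $j_0$ be a large integer. Take $W_j=1$, $k_0=j_0(J+2)$ and $\varrho_j=(j+j_0)^{-2/(n-1)}$. In case (i), put $\lambda_j=2^{-j-j_0}$. In case (ii), put $\lambda_j=B(j+j_0)^{-a/2}$, where $B>0$ satisfies $1-\xi_k\le B^2k^{-a}$.

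Then (26) holds, and $\sup_j\Lambda_j/\varrho_j\to0$ as $j_0\to\infty$. Moreover,

$$(\Lambda_j+\lambda_j^\mu)\,\varrho_j^{-r}\to0\qquad(j\to\infty). \tag{28}$$

In case (i), this is true for every $r$.

We first separate the iterates. Give the index $k$ the radius $\varrho(k)=\varrho_j$ if $k_j<k\le k_{j+1}$, and $\varrho(k)=\varrho_0$ if $k\le k_0$. Set $P_0=V_0$. Choose each $P_{j+1}$ in turn so that the $J+2$ new targets are at distance at least $4\varrho(k)$ from every earlier target $Z_k$.

This choice is possible. Each new target is the image of $P_{j+1}$ under a homothety of ratio at least $1/(J+2)$. The forbidden positions of $P_{j+1}$ therefore have $(n-1)$-dimensional volume $O(\sum_i\varrho_i^{n-1})=O(1/j_0)$. For large $j_0$ they cannot cover a ball of radius $1/10$.

Apply Lemma 5.2. For large $j_0$ we have $\|x_k-Z_k\|\le\varrho(k)$ for all $k\ge k_0$. Hence the open balls with centers $x_k$ and radii $\varrho(k)$ are disjoint.

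Consider the $6(J+2)$ points that divide the boundary of the hexagon into unit segments. For $k_j<k\le k_{j+1}$, the target $Z_k$ lies within $1/10$ of one such point $Y$. By Lemma 5.1, $\|g_k\|=a_Y+O(\lambda_j^\mu)$, where $a_Y$ depends only on $Y$. Choose a smooth compactly supported function $\tilde f$ with

$$\tilde f(x)=a_Y\,z^T(x-Y)\qquad\text{for }\|x-Y\|\le1/3.$$

By (27), both $f_k-\tilde f(x_k)$ and $g_k-\nabla\tilde f(x_k)$ are $O(\Lambda_j+\lambda_j^\mu)$.

Let $\chi$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. Define

$$f(x)=\tilde f(x)+\sum_{k\ge1}\chi\Big(\frac{x-x_k}{\varrho(k)}\Big)\Big[f_k-\tilde f(x_k)+\big(g_k-\nabla\tilde f(x_k)\big)^T(x-x_k)\Big].$$

The terms have disjoint supports, and their $C^r$ norms tend to zero by (28). So the series converges in $C^r$. The function $f$ has compact support and interpolates the data.

Finally, add a smooth function that vanishes on a ball containing the iterates in its interior and equals $\|x\|^2$ far away. The level sets become bounded, the gradient stays Lipschitz, and the run is unchanged. □

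For the series test we use the following extension theorem of Wells [18]; see also [19, Sect. 1 and Theorem 3.4]. Suppose that data $(x_k,f_k,g_k)$ in a Hilbert space satisfy, for some $M$ and all $k,k'$,

$$\|g_k-g_{k'}\|\le M\|x_k-x_{k'}\|,\qquad|f_{k'}-f_k-g_k^T(x_{k'}-x_k)|\le M\|x_k-x_{k'}\|^2. \tag{29}$$

Then they are the values and gradients of a function on the whole space with Lipschitz gradient.

**Theorem 5.2** *Let Assumption 5.1 hold in the Hilbert space $\ell^2$. Let $c_k\in(0,1]$ be nonincreasing with $\sum\Psi(c_k)<\infty$, and suppose that $1-\xi_k\le c_k$. Then Algorithm 3.1 has a failing run on some $f:\ell^2\to\mathbb R$ satisfying Assumption 2.1.*

*Proof* Note that $c_k\to0$. Take $k_0$ large and define recursively

$$\lambda_0=\sqrt{c_{k_0}},\qquad W_j=\Big\lfloor\frac{\log(1/\lambda_j)}{4\log\log(1/\lambda_j)}\Big\rfloor,\qquad\lambda_{j+1}=\max\Big\{\sqrt{c_{k_{j+1}}},\ \frac{\lambda_j}2\Big\}.$$

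Then (26) holds. Since $\lambda_j/2\le\lambda_{j+1}\le\lambda_j$, the definition of $\Psi$ gives $\lambda_{j+1}\le CW_j\Psi(\lambda_{j+1}^2)$ with an absolute constant $C$. If $\lambda_{j+1}^2=c_{k_{j+1}}$, then $\Psi(\lambda_{j+1}^2)\le\Psi(c_k)$ for all $k<k_{j+1}$. Whichever term attains the maximum, we obtain

$$\lambda_{j+1}\le\frac{\lambda_j}2+C\sum_{k_j\le k<k_{j+1}}\Psi(c_k).$$

Hence $\Lambda_0\le2\lambda_0+2C\sum_{k\ge k_0}\Psi(c_k)$, which tends to zero as $k_0\to\infty$.

Take $P_j=V_j+o_j/10$, where the $o_j$ are orthonormal and orthogonal to $z$ and to the plane of the hexagon. Apply Lemma 5.2. We verify (29) for $k\ne k'$ in two cases.

*Case 1: $k$ and $k'$ lie in one interval $[k_j+J,\,k_j+J+W_j]$.* Lemma 5.1 gives

$$\|x_k-x_{k'}\|\ge\frac{|k-k'|}{2W_j},\qquad\|g_k-g_{k'}\|\le\frac{|k-k'|}{W_j}+O(\lambda_j).$$

It also shows that $f_{k'}-f_k$ and $g_k^T(x_{k'}-x_k)$ are $O(\lambda_j)$. Since $\lambda_j\le W_j^{-2}$ by (26), condition (29) holds with $M$ independent of $j$.

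*Case 2: all other pairs.* The data are bounded, so it suffices to bound $\|x_k-x_{k'}\|$ from below. By Lemma 5.2 we may assume that $k,k'\ge k_0$.

If $Z_k$ and $Z_{k'}$ lie on the same edge or on adjacent edges, their projections onto the plane of the hexagon are at least $1$ apart. Otherwise, their offsets from that plane are orthogonal, and each has norm at least $1/(10\sqrt2)$. In both situations $\|Z_k-Z_{k'}\|\ge1/10$. For large $k_0$, (27) gives $\|x_k-x_{k'}\|\ge1/20$.

The extension theorem now supplies an interpolant with Lipschitz gradient. Multiply it by a smooth compactly supported function of $\|x\|^2$ that equals $1$ on a large ball. The product is bounded, has a Lipschitz gradient, and interpolates the same data. □

Combining the two sections gives the exact thresholds.

**Corollary 5.1** *Let $\tau_k=s_k^Ty_k/\|s_k\|^2$ and $\xi_k=1-c_k$, where $c_k\in(0,1]$ is nonincreasing. For Algorithm 3.1 under Assumption 2.1, the following are equivalent.*

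(a) *Condition (17) holds.*

(b) *Given $\varepsilon,R>0$ and upper bounds for $L$ and $\Delta$, there is an $N$ such that no run in any $\mathbb R^n$ satisfies (12).*

(c) *Every bounded infinite run in $\ell^2$ has $\liminf\|g_k\|=0$.*

*Moreover, let $\xi_k=1-k^{-a}$ with $a>0$. Then every bounded infinite run in every $\mathbb R^n$ has $\liminf\|g_k\|=0$ if and only if $a\le2$.*

*Proof* By Theorem 4.1, (a) implies (b) and (c). If (a) fails, Theorem 5.2 shows that (c) fails. Restrict the function of that theorem to the span of $x_1,\dots,x_{N+1},g_1,\dots,g_{N+1}$. This preserves the first $N$ steps and does not increase $L$ or $\Delta$. Since $N$ is arbitrary, (b) fails too. The last claim follows from Theorems 4.1 and 5.1(ii). □

**Corollary 5.2** *Let $n\ge3$, and let $\varphi:[1,\infty)\to[1,\infty)$ be nondecreasing. Under Assumption 2.1 and (5), condition (20) guarantees $\liminf\|g_k\|=0$ for all bounded infinite runs in $\mathbb R^n$ if and only if (19) holds.*

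*Proof* Sufficiency is Theorem 4.2. If (19) fails, there is a $\mu\in(0,1]$ with $\varphi(\kappa)\ge8\kappa^\mu$ for all large $\kappa$. Take the failing run of Theorem 5.1(i) for the rule (21).

Its steps with $\theta=0$ satisfy $-g_{k+1}^Td_{k+1}=\|g_{k+1}\|^2$, and hence (20). In its other steps, $\|y_k\|$ is bounded away from zero and $p_k=O(\lambda_0)$. So these $\kappa_k$ are uniformly as large as we wish when $j_0$ is large. Since $\hat c_k=\kappa_k^{-\mu}$, (8) gives (20) for these steps as well. □

## 6 Conclusions

We have replaced sufficient descent in the convergence theorem of Kou and Dai by either of two weaker conditions. The first is (15) with the series test (17), and it comes with the explicit bound (16). The second is the angle condition (19)–(20). The first is exact for dimension-free bounds, and the second is exact in each dimension $n\ge3$.

These results clarify the role of the weight $\xi_k$. With the scaling $\tau_k=s_k^Ty_k/\|s_k\|^2$, the truncated method with $\xi_k\equiv1$ can fail on a smooth function of three variables. A change in the weight as small as $k^{-2}$ already restores $\liminf\|g_k\|=0$ for bounded iterates in every dimension.

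Several questions remain. The dimension in Theorem 5.1(ii) grows as $a\downarrow2$, and we have not determined the exact condition on $c_k$ in a fixed dimension. We have not shown that the exponents in (16) are optimal. Finally, the counterexamples select particular strong Wolfe steps, so they leave open whether a specific line search routine permits still weaker conditions.
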